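# One-sided Non-uniform Smoothness and the Optimality of Normalized Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent (NGD) converges linearly under a Łojasiewicz inequality when the Hessian is bounded by the gradient norm (Mei et al., 2021). A single narrow valley violates this condition. We show that the condition is essential only for *negative* curvature, and we determine the cost of each direction of large positive curvature.

We consider non-convex objectives whose level sets have principal curvatures bounded from below, with at most $k$ of them large. Examples include convex losses of non-degenerate nonlinear models, and softmax policy optimization with a concave utility of several returns. Under a Łojasiewicz inequality we prove three results, none of which depends on the ambient dimension.

1. NGD with a deterministic step length rule reaches accuracy $\epsilon$ in $O(\log^{k+1}(1/\epsilon))$ steps.
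2. Every randomized algorithm, even one that sees Hessians and queries arbitrary points, needs $\Omega\big((\log(1/\epsilon)/\log\log(1/\epsilon))^{k+1}\big)$ queries. So no method improves on the exponent of NGD.
3. A random schedule of step lengths, drawn before the run, already makes the number of steps polylogarithmic.

## 1. Introduction

Gradient methods reach global optima of many non-convex objectives in machine learning. Mei et al. (2021) showed that, after normalization, they can do so at a linear rate without strong convexity. The argument rests on two properties.

Throughout, $f:\mathbb R^d\to\mathbb R$ is $C^2$ and bounded below. We write $\delta(\theta)=f(\theta)-\inf f$ and $u(\theta)=\nabla f(\theta)/\|\nabla f(\theta)\|$, with $u=0$ at critical points.

**Definition 1** (Non-uniform smoothness (NS), gradient-norm case; Zhang et al., 2020a; Mei et al., 2021). For all $\theta$, $\|\nabla^2 f(\theta)\|\le L\,\|\nabla f(\theta)\|$.

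**Definition 2** (Non-uniform Łojasiewicz inequality (NŁ); Mei et al., 2020). For all $\theta$, $\|\nabla f(\theta)\|\ge C(\theta)\,\delta(\theta)^{1-\xi}$.

Suppose both hold, with $\xi=0$ and $C(\theta)\ge C$. Then the NGD update

$$\theta_{t+1}=\theta_t-\eta_t\,u(\theta_t) \tag{1}$$

with $\eta_t\in\Theta(1/L)$ reaches accuracy $\epsilon$ in $O((L/C)\log(1/\epsilon))$ steps.

However, Definition 1 forces the whole Hessian to vanish at a minimizer. If one eigenvalue stays positive and $\xi<1/2$, the rates of Mei et al. (2021, Theorem 1) are sublinear, with or without normalization. Two questions remain. Which objectives admit fast rates? And on those objectives, can a more elaborate method beat normalization?

In this paper we answer both questions for a one-sided version of Definition 1. The gradient norm must dominate all negative curvature, but $k$ directions of positive curvature are exempt. Each exempt direction costs one factor of $\log(1/\epsilon)$. NGD pays no more than this, and up to $\log\log$ factors every algorithm must pay it.

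Section 2 gives a motivating example and reviews earlier work. Section 3 introduces the property and the algorithm, and Section 4 states the upper and lower bounds. Section 5 treats policy gradient, and Section 6 concludes. All proofs are in the appendix.

## 2. Motivation

Consider $f(x,y)=(y-x^2)^2+x^{2p}$ for an integer $p\ge2$. This function is non-convex, and its NŁ degree is $1/(2p)$. Its Hessian at the minimizer is singular but not zero, so the analysis of Mei et al. (2021) gives the rate $O(t^{-p/(p-1)})$. The large eigenvalue that violates Definition 1 is positive, and it points across the valley $y=x^2$. On bounded sets, the negative curvature is still dominated by the gradient norm. Spectra with a few large positive outliers are also observed in neural network training (Ghorbani et al., 2019).

Alternating short steps into a valley with long steps along it goes back to Gelfand and Tsetlin (1961). The closest earlier results are the following.

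- Davis et al. (2025) obtain $O(\log^2(1/\epsilon))$ steps *locally*, under fourth-order growth, which is $p=2$ above. Davis and Drusvyatskiy (2026) simplify the convex case. These results allow many well-conditioned directions across the valley, so they are not special cases of ours.
- Kelner et al. (2022) nest long and short steps recursively and obtain products of logarithms. Their objective is a sum of strongly convex functions on fixed orthogonal subspaces.
- Doikov et al. (2024) treat outlying eigenvalues by spectral preconditioning, and Fatkhullin et al. (2024) study objectives that become convex after a change of variables. Without strong convexity, both obtain complexities polynomial in $1/\epsilon$.

Dimension-free acceleration by stepsizes on smooth convex functions also has polynomial complexity (Altschuler and Parrilo, 2025; Ye and Liu, 2026). So does the standard analysis of NGD on quasi-convex functions (Hazan et al., 2015). Some structure is needed to do better: for general smooth functions, finding a stationary point takes polynomially many queries even in the plane (Vavasis, 1993).

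## 3. One-sided Properties and Algorithms

### 3.1 One-sided Non-uniform Smoothness

**Definition 3** ($(L,k)$-NS). Let $\nabla f(\theta)\ne0$. The *curvatures* of $f$ at $\theta$ are the $d-1$ eigenvalues of the quadratic form

$$v\mapsto \frac{v^\top\nabla^2f(\theta)\,v}{\|\nabla f(\theta)\|},\qquad v\perp u(\theta).$$

The function $f$ is *$(L,k)$-NS* at $\theta$ if all curvatures are at least $-L$ and at most $k$ of them exceed $L$.

These numbers are the principal curvatures of the level set through $\theta$. Definition 1 implies $(L,0)$-NS. We assume no spectral gap, and the $k$ exempt directions may vary with $\theta$.

Write $S_\lambda=\{\theta:\delta(\theta)\le\lambda\}$ and $\delta_1=\delta(\theta_1)$. Fix an accuracy $0<\epsilon<\delta_1$.

**Assumption 1.** There are constants $0<C\le L$ and $\beta>0$ such that the following hold on $U=\{\theta:\operatorname{dist}(\theta,S_{\delta_1})\le4/L\}$:

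1. $f$ is $(L,k)$-NS wherever $\nabla f\neq0$;
2. $\|\nabla f(\theta)\|\ge C\min\{\delta(\theta),\delta_1\}$;
3. $\|\nabla^2f(\theta)\|\le\beta$.

An NŁ inequality of any degree $\xi\in[0,1]$, with coefficient at least $C_0$, gives item 2 with $C=C_0\delta_1^{-\xi}$. The constant $\beta$ will appear only inside logarithms.

### 3.2 Nested Normalized Gradient Descent

Every step of the algorithm is the update (1) with $\eta_t>0$. It uses no momentum, function values or trial points. It has an integer parameter $J$. The quantities $\kappa$, $K_j$, $\alpha_j$ and $r_*$ are given in Appendix A.2.

**Algorithm 1** (Nested NGD).

- $\mathrm{Sweep}_0(r)$ takes no step. For $j\ge1$, $\mathrm{Sweep}_j(r)$ runs $\mathrm{Stage}_j(r),\mathrm{Stage}_j(r/2),\dots,\mathrm{Stage}_j(2^{-J}r)$.
- $\mathrm{Stage}_j(r)$ consists of $K_j^2/4$ *rounds*. A round starts $\mathrm{Sweep}_{j-1}(r/K_j)$ and abandons it at one of its points, called the *pivot*. It then takes one step of length $\kappa r/K_j$.
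- The algorithm runs $\mathrm{Stage}_{k+1}(r_*)$ a total of $\big\lceil\frac{2}{Cr_*}\log\frac{4\delta_1}{\epsilon}\big\rceil$ times, and then runs $\mathrm{Sweep}_{k+1}(r_*)$.

The points of a sweep, stage or round include its first and last iterate. We consider two rules for choosing the pivot.

**Adaptive rule.** Group the rounds of $\mathrm{Stage}_j(r)$ into *cycles* of $j$ rounds. Let $W$ be the span of the directions $u$ at the earlier pivots of the current cycle. The pivot is the first point $\theta$ of the sweep that has $\operatorname{dist}(u(\theta),W)>\alpha_{j-1}$ or is farther than $r/(10K_j)$ from the start of the sweep. If there is no such point, the pivot is the last point.

**Random rule.** Draw the whole list of step lengths of the sweep, recursively and with fresh randomness. With probability $1/2$ the pivot is the last point. Otherwise it is a uniformly random point. Under this rule, the entire sequence $(\eta_t)$ can be drawn before any gradient is seen.

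The geometric decay within a sweep is classical (Goffin, 1977), and the nesting is in the spirit of Kelner et al. (2022).

## 4. One-sided Analysis

Below, $c_k$ denotes a positive constant that depends only on $k$. Its value may change between occurrences.

**Theorem 1.** *Let Assumption 1 hold, and let $J=5+\lceil\log_2(1+\beta/(C^2\epsilon))\rceil$. With the adaptive rule, Algorithm 1 visits a point with $\delta(\theta_t)\le\epsilon$ within*

$$c_k\left(\frac LC\log\frac{4\delta_1}{\epsilon}+J\right)J^{k}$$

*steps.*

**Theorem 2.** *Let Assumption 1 hold, let $p\in(0,1)$, and put*

$$\Lambda=\log\left[\frac{4L\delta_1}{C\epsilon p}\Big(1+\frac{\beta}{C^2\epsilon}\Big)\right].$$

*Use the random rule with $J=\lceil c_k\Lambda\rceil$. With probability at least $1-p$, Algorithm 1 visits a point with $\delta(\theta_t)\le\epsilon$ within $c_k\,(L/C)\,\Lambda^{c_k}$ steps.*

**Remark 1.** For $k=0$, Theorem 1 recovers the linear rate of Mei et al. (2021), with the same dependence on $L/C$. In general, a budget of $t$ steps gives accuracy $\exp(-\Omega(t^{1/(k+1)}))$.

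**Remark 2.** Suppose items 1–3 of Assumption 1 hold on an arbitrary set $U$. The same proofs show that some iterate either has $\delta\le\epsilon$ or lies within $3/L$ of the complement of $U$. This accommodates NŁ coefficients that are controlled only near the trajectory.

The proofs rest on three lemmas. All balls $B(\theta,r)$ are closed. Call a point $\theta$

- *regular* if $\delta(\theta)>0$ and $B(\theta,2/L)\subseteq U$;
- *active* if $\delta(\theta)>\epsilon$ and $B(\theta,3/L)\subseteq U$.

First, the lower bound on curvature gives an approximate form of quasi-convexity. This is the inequality that characterizes sets of positive reach (Federer, 1959).

**Lemma 1.** *If $\theta$ is regular and $f(z)\le f(\theta)$, then $\langle u(\theta),z-\theta\rangle\le\frac L2\|z-\theta\|^2$.*

Second, the bound on the number of large curvatures makes the problem locally $(k+1)$-dimensional. This is an approximate, local relative of the cylinder theorem of Hartman and Nirenberg (1959).

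**Lemma 2.** *For every ball of radius $R$ there is a subspace $V$ with $\dim V\le k+1$ such that every regular point $\theta$ in the ball has $\operatorname{dist}(u(\theta),V)\le50(k+2)^2\sqrt{LR}$.*

Third, each level of nesting handles one more dimension. Given $j$ and a subspace $V$, call $\theta$ *flat* if it is active and $\operatorname{dist}(u(\theta),V)\le\alpha_j$. Let $P$ be the orthogonal projection onto $V$.

**Lemma 3.** *Let $J\ge5$ and $2^J\ge2\beta/(C^2\epsilon)$. Fix $0\le j\le k+1$, a radius $r\le\alpha_j/L$, a subspace $V$ with $\dim V\le j$, and a starting point. Stages and sweeps below are run to completion.*

*(a) Let $j\ge1$, and fix $z$ within distance $r$ of the starting point. Except with probability $2^{-J}$, the following holds. If all points of $\mathrm{Stage}_j(r)$ are flat and satisfy $f\ge f(z)$, then its last point $\theta$ has $\|P(\theta-z)\|\le r/100$.*

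*(b) Except with probability $1/4$, $\mathrm{Sweep}_j(r)$ contains a point that is not flat or is farther than $r/10$ from the starting point.*

*Under the adaptive rule, both statements hold without exception.*

By (b), a sweep either moves a substantial distance or finds a new gradient direction. A stage of the next order turns these two outcomes into the contraction (a).

### 4.1 Function Classes

**Proposition 1.** *The following hold.*

*(1) Suppose $\nabla^2f=H+E$, where $H\succeq0$ has rank at most $k$ on $u^\perp$ and $\|E\|\le L\|\nabla f\|$. Then $f$ is $(L,k)$-NS.*

*(2) Suppose $f$ is convex and $S_{\delta_1}$ has diameter $R$. Then items 1 and 2 of Assumption 1 hold with $k=d-1$ and $L=C=1/R$.*

*(3) Let $f=h\circ\Phi$, where $h:\mathbb R^n\to\mathbb R$ is convex, and $h$ and $\Phi:\mathbb R^d\to\mathbb R^n$ are $C^2$. If $\langle w,\Phi\rangle$ satisfies Definition 1 for every $w\in\mathbb R^n$, then $f$ is $(L,n-1)$-NS.*

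*(4) For $f=h\circ\Phi$ as in (3), suppose instead that on $U$ we have $\|\nabla\langle w,\Phi\rangle\|\ge\sigma\|w\|$ and $\|\nabla^2\langle w,\Phi\rangle\|\le G\|w\|$ for all $w$. Suppose also that $\{h\le f(\theta_1)\}$ has diameter $R$. Then items 1 and 2 hold with $k=n-1$, $C=\sigma/R$ and $L=\max\{G/\sigma,\,C\}$.*

The example of Section 2 is case (4) with $\Phi=(y-x^2,x)$. It is therefore solved in $O(\log^2(1/\epsilon))$ steps, for every $p$ and every initialization. Case (4) also covers over-parameterized models with $n$ outputs and a non-degenerate Jacobian, however ill-conditioned the convex loss is.

By (2) and Theorem 2, NGD with predetermined step lengths beats every polynomial rate on $C^2$ convex functions with bounded sublevel sets, in each fixed dimension. This does not contradict the $\Omega(1/t^2)$ lower bound, whose hard instances have dimension growing with $t$.

### 4.2 Lower Bounds

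A *local oracle* returns any information determined by the germ of $f$ at the query point, such as the value, gradient and Hessian. We count an algorithm's output as one of its queries.

**Theorem 3.** *Let $d\ge k+1$, and let $\epsilon$ be sufficiently small in terms of $k$. Consider any randomized algorithm that makes at most*

$$c_k\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{k+1}$$

*queries to a local oracle. There is a function satisfying Assumption 1 with $L=\beta=1$, $C=1/(3\sqrt{k+1})$ and $\delta_1\le1$ on which, with probability at least $1/2$, no query has $\delta\le\epsilon$.*

On this class, Theorem 1 gives $O(\log^{k+1}(1/\epsilon))$ steps. The oracle complexity is therefore $(\log(1/\epsilon))^{k+1+o(1)}$, and NGD attains it.

**Remark 3.** Convex functions can be minimized with $O(d\log(1/\epsilon))$ queries by cutting planes (Nemirovski and Yudin, 1983). In our hard instances, all curvatures are at least $-\epsilon^{\Omega(1)}$. Even this slight non-convexity moves the dimension into the exponent, and it rules out any query bound polynomial in $d$ and $\log(1/\epsilon)$.

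## 5. Policy Gradient with Concave Utilities

Consider a finite MDP with $S$ states, discount factor $\gamma$ and initial distribution $\mu$, where $\min_s\mu(s)>0$. Let $d^\pi_\mu$ be the discounted state distribution, and let $C_\infty=\max_\pi\|d_\mu^\pi/\mu\|_\infty$.

Mei et al. (2021, Lemma 6 and its proof) show that, for rewards in $[0,1]$, the value $V^{\pi_\theta}(\mu)$ of the tabular softmax policy satisfies Definition 1 with

$$L_{\rm PG}=\left[3+\frac{4(C_\infty-(1-\gamma))}{1-\gamma}\right]\sqrt S .$$

Now let $V_1(\theta),\dots,V_n(\theta)$ be the values for $n$ reward functions. We minimize $f=h(V_1,\dots,V_n)$ for a convex $C^2$ function $h$. This is a concave-utility problem (Zhang et al., 2020b). It includes penalized constraints and smoothed max-min objectives. Definition 1 generally fails for $f$, but its one-sided version holds with the same constant.

**Proposition 2.** *For every such $h$, the objective $f$ is $(L_{\rm PG},n-1)$-NS at all non-critical points. Moreover,*

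$$\|\nabla f(\theta)\|\ge\frac{(1-\gamma)\min_s\mu(s)}{\sqrt S}\cdot\min_s\pi_\theta(a^*_\theta(s)\mid s)\cdot\delta(\theta),$$

*where $a^*_\theta$ is an optimal deterministic policy for the linearized reward $-\sum_i\partial_ih\cdot r_i$ at $\theta$.*

By Remark 2, our bounds apply on any region where this NŁ coefficient is bounded below. The exponent in Theorem 1 is then the number of rewards, whatever the numbers of states and actions. The curvature of a penalty enters only through $\log\beta$. As in Mei et al. (2021), the NŁ coefficient depends on the trajectory and can be very small (cf. Li et al., 2021). We do not bound it.

## 6. Conclusions and Future Work

When the gradient norm dominates negative curvature, each direction of large positive curvature costs one logarithm. Normalized gradient descent achieves the optimal exponent among all methods with a local oracle. It remains polylogarithmic when its step lengths are fixed in advance.

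The constants $c_k$ in our upper bounds grow at least doubly exponentially, so Algorithm 1 is not a practical proposal. Reducing them is one direction for future work. We also leave open the best exponent for predetermined schedules, the optimal dependence on $L/C$, and the case of stochastic gradients.

# Appendix

Appendix A proves Lemmas 1–3 and Theorems 1 and 2. Appendix B proves Theorem 3. Appendix C proves Propositions 1 and 2.

## A. Proofs of the Upper Bounds

### A.1 Geometry of Level Sets

**Proof of Lemma 1.** For $0<s<1/L$, let $B_s$ be the ball of radius $s$ centered at $c=\theta+su(\theta)$. These balls increase with $s$ and lie in $U$.

Suppose first that $\delta>0$ on $B_s$. Then $\nabla f\ne0$ on a slightly larger concentric ball $B'$, so $N(z)=z+su(z)$ is $C^1$ on $B'$. The homotopy $z+tsu(z)$, $t\in[0,1]$, avoids $c$ on $\partial B'$. Hence $N$ has degree one over $c$.

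The matrix $Du=(I-uu^\top)\nabla^2f/\|\nabla f\|$ has range in $u^\perp$, so its eigenvalues are $0$ and the curvatures. Since $s<1/L$, we get $\det DN>0$ on $B_s$. All solutions of $N(z)=c$ lie in $B_s$, so there is exactly one.

The point $\theta$ is a solution. By the first-order optimality condition, so is every minimizer of $f$ on $B_s$. Thus $\theta$ is the unique minimizer of $f$ on $B_s$.

The radii $s$ for which $\delta>0$ on $B_s$ form a nonempty open initial interval of $(0,1/L)$. For these radii we have shown $\delta\ge\delta(\theta)$ on $B_s$. By continuity the interval is also closed in $(0,1/L)$, so it is all of $(0,1/L)$.

Consequently, $f(z)\le f(\theta)$ implies $\|z-\theta-su(\theta)\|\ge s$ for all $s<1/L$. Squaring and letting $s\to1/L$ gives the claim. ∎

**Proof of Lemma 2.** We may assume $LR\le1/49$, since otherwise the claim is trivial. Put $m=k+2$. Take regular points $x_1,\dots,x_m$ in the ball, with $f(x_1)$ the smallest value, and write $u_i=u(x_i)$. We first show that

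$$\sigma_{\min}[u_1,\dots,u_m]\le24m\sqrt{LR}. \tag{2}$$

Let $b_i(z)=\langle u_i,z-x_1\rangle-2L\|z-x_1\|^2$. On $Z=\{f\le f(x_1)\}$, Lemma 1 gives

$$b_i(z)\le 2R+\tfrac L2(\|z-x_1\|+2R)^2-2L\|z-x_1\|^2\le3R-L\|z-x_1\|^2 .$$

Let $h=12mR$ and $\psi=\sum_ie^{b_i/h}$. Then $\psi(x_1)=m$, and $\psi$ tends to zero at infinity within $Z$. So $\psi$ has a maximizer $z$ on $Z$, with $\psi(z)\ge m$.

Each term of $\psi(z)$ is at most $1+1/(2m)$. Hence each term lies in $[1/2,2]$. Also some $b_i(z)\ge0$, which gives $\|z-x_1\|\le\sqrt{3R/L}$. Therefore $z\in U$ and $\|\nabla b_i(z)-u_i\|\le7\sqrt{LR}\le1$.

Let $\sigma$ be the least singular value of $[\nabla b_1(z),\dots,\nabla b_m(z)]$. For (2), it suffices to show $\sigma\le17m\sqrt{LR}$.

Assume $\sigma>0$. Then $\nabla\psi(z)\ne0$, so $f(z)=f(x_1)$ and $\nabla f(z)\neq0$. The span of the $\nabla b_i(z)$ meets $u(z)^\perp$ in dimension at least $k+1$. This intersection therefore contains a unit vector $v$ with $v^\top\nabla^2f(z)v\le L\|\nabla f(z)\|$. The second-order necessary condition for the constrained maximum gives

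$$\frac{\sigma^2}{2h^2}-\frac{8mL}{h}\le v^\top\nabla^2\psi(z)\,v\le L\|\nabla\psi(z)\|\le\frac{4mL}{h}.$$

Thus $\sigma^2\le288m^2LR$, which proves (2).

If the directions at regular points of the ball span at most $k+1$ dimensions, we are done. Otherwise, let $v_*>0$ be the supremum of the volumes spanned by $k+1$ such directions. Let $V$ be the span of a tuple with volume at least $v_*/2$, and add any further direction $u$ to this tuple.

By (2), one of the $m$ vectors is within $24m^{3/2}\sqrt{LR}$ of the span of the others. Computing their $m$-dimensional volume in two ways gives

$$\operatorname{dist}(u,V)\cdot v_*/2\le24m^{3/2}\sqrt{LR}\cdot v_* .\qquad∎$$

### A.2 Parameters and a Basic Inequality

Put

$$n=k+1,\qquad M=4(n+2),\qquad A=160M^2(3M)^{n+1},\qquad\kappa=\frac1{4nA}.$$

Start from $\alpha_0=1/2$ and $\ell_0=Q_0=1$. For $j=1,\dots,n$, let $\nu_j=\alpha_{j-1}^{\,j}/(1600n)$. Let $K_j$ be the least multiple of $2j$ that is at least

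$$\frac{300n}{\kappa\nu_j}\quad\text{(adaptive rule)},\qquad\frac{300n\,JQ_{j-1}}{\kappa\nu_j}\quad\text{(random rule)}.$$

Then set

$$\ell_j=K_j\ell_{j-1},\qquad\alpha_j=\frac{\kappa^2}{12\ell_j^3K_j^2},\qquad Q_j=JK_j^2Q_{j-1},\qquad r_*=\frac{\alpha_n^2}{2500(k+2)^4\ell_nL}.$$

Write $s=\kappa r/K_j$ for the length of the steps that $\mathrm{Stage}_j(r)$ takes from its pivots. Induction on $j$ gives the following bounds.

- $\mathrm{Sweep}_j$ has at most $Q_j$ points, and $\mathrm{Stage}_j$ has at most $K_j^2Q_{j-1}/4$ steps.
- Each round of $\mathrm{Stage}_j(r)$ has $\sum\eta_t^2\le\frac73s^2$.
- The whole stage has $\sum\eta_t^2\le\kappa^2r^2$ and $\sum\eta_t\le\ell_jr$.

Now consider $\mathrm{Stage}_j(r)$ with $Lr\le\alpha_j$, and drop the subscript $j$. Let $z$ be a point of the stage, or any point within $3r$ of its start. Suppose steps $t,\dots,t'-1$ belong to $q$ rounds and are taken from flat points with $f\ge f(z)$. Then

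$$\|P(\theta_{t'}-z)\|^2+2\sum_{i=t}^{t'-1}\eta_i|p_i|\le\|P(\theta_t-z)\|^2+4qs^2,\qquad p_i:=\langle u(\theta_i),P(\theta_i-z)\rangle, \tag{3}$$

$$\|(I-P)(\theta_{t'}-\theta_t)\|\le\alpha\ell r\le s. \tag{4}$$

Inequality (4) is immediate from flatness. For (3), note that $\|\theta_i-z\|\le2\ell r$. Lemma 1 and flatness give

$$p_i\ge-2L\ell^2r^2-2\alpha\ell r\ge-3\alpha\ell^2r .$$

Hence

$$\|P(\theta_{i+1}-z)\|^2\le\|P(\theta_i-z)\|^2-2\eta_i|p_i|+12\alpha\ell^2r\,\eta_i+\eta_i^2 .$$

Summing and using $12\alpha\ell^3r^2=s^2$ proves (3). We always have $4qs^2\le\kappa^2r^2$, and $\kappa<10^{-3}$.

### A.3 Proof of Lemma 3

Statement (b) holds for $j=0$, because an active point has $\|u\|=1>\alpha_0$. We show that (a) at order $j$ implies (b) at order $j$, and that (b) at order $j-1$ implies (a) at order $j$.

**First part: (a) implies (b).** Let $r_i=2^{-i}r$, and let $y_i$ be the first point of the stage with radius $r_i$. Let $z_i$ minimize $f$ on $B(y_i,r_i)$. Except with probability $(J+1)2^{-J}\le1/4$, the implication in (a) holds for every stage $i$ with $z=z_i$. Assume this, and suppose that all points of the sweep are flat and within $r/10$ of $y_0$.

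We claim that stage $i$ stays in $B(y_i,r_i/10)$. This holds for $i=0$. If it holds for $i$, then (a) gives $\|P(y_{i+1}-z_i)\|\le r_{i+1}/50$.

As long as stage $i+1$ remains in $B(y_{i+1},r_{i+1}/10)\subseteq B(y_i,r_i)$, inequality (3) applies with $z=z_i$. The next point $\theta$ therefore has $\|P(\theta-z_i)\|\le r_{i+1}/40$. With (4), this gives

$$\|\theta-y_{i+1}\|\le\left(\tfrac1{40}+\tfrac1{50}+\kappa\right)r_{i+1}<r_{i+1}/10 .$$

This proves the claim.

For $i=J$, the claim and (a) give $\|P(y_J-z_J)\|\le0.11\,r_J$. By flatness, $\langle u(y_J),y_J-z_J\rangle<r_J/2$.

On the other hand, $\|\nabla f(y_J)\|\ge C\epsilon$ and $r_J\le2^{-J}/C\le C\epsilon/(2\beta)$. Taylor expansion of the inequality $f(z_J)\le f(y_J-r_Ju(y_J))$ gives

$$\langle u(y_J),y_J-z_J\rangle\ge r_J-\frac{\beta r_J^2}{\|\nabla f(y_J)\|}\ge\frac{r_J}{2},$$

a contradiction.

**Second part: (b) at order $j-1$ implies (a) at order $j$.** Write $r'=r/K$, $a=\alpha_{j-1}$ and $Q=Q_{j-1}$. Since $Lr'\le a$, statement (b) applies to the inner sweeps. We use three terms.

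- A point $\theta$ is *stalled* if it is flat, $f(\theta)\ge f(z)$, and $\|P(\theta-z)\|>r/200$.
- A round *escapes* if it contains a point farther than $r'/10$ from its first point.
- A pivot $\theta$ is *useful* if $|\langle u(\theta),P(\theta-z)\rangle|\ge\nu r$.

If the implication in (a) fails, then by (3) every point of the stage is stalled. To rule this out, consider any initial segment of the stage that consists of stalled points.

*Claim 1. The complete rounds of the segment have at most $K/(\kappa\nu)$ useful pivots.*

Each useful pivot contributes at least $2s\nu r$ to the left side of (3), while the right side is at most $2r^2$. This proves Claim 1.

*Claim 2. Among any $m$ consecutive complete rounds of the segment, at most $AK+m/(4n)$ escape.*

We adapt the length bound for self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015), adding a time coordinate to absorb errors.

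Let $x,x',x''$ be points of the segment, in this time order. Suppose the steps from $x$ to $x'$ belong to $q'$ rounds, and those from $x$ to $x''$ belong to $q$ rounds. Let $\tilde z$ be an iterate of least value between $x$ and $x''$, inclusive. Applying (3) twice with $\tilde z$ gives

$$\|P(x'-\tilde z)\|^2\le\|P(x-\tilde z)\|^2+4q's^2,\qquad\|P(x''-\tilde z)\|\le2\sqrt q\,s .$$

With $b=\|P(x'-x)\|$, these imply

$$\langle P(x'-x),P(x''-x)\rangle\ge\tfrac12b^2-2q's^2-2\sqrt q\,s\,b. \tag{5}$$

Let $y_0,\dots,y_m$ be the endpoints of the rounds, and lift them to $\hat y_i=(Py_i,\,iMs)\in V\times\mathbb R$. Fix an escaping round that starts at $y_i$. For $l>i$, put $w_l=\hat y_l-\hat y_i$, so that $\|w_l\|\ge(l-i)Ms$.

Apply (5) with $x=y_i$, $x''=y_l$, and $x'$ a point that witnesses the escape. By (4), $b\ge r'/20$, so $2s^2\le b^2/4$. We obtain $2b\|w_l\|\ge b^2/4$, and hence

$$\|w_l\|\ge r'/160 .$$

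Applying (5) to $y_i,y_{l'},y_l$ with $i<l'<l$ gives

$$\langle w_{l'},w_l\rangle\ge-\tfrac2M\|w_{l'}\|\|w_l\| .$$

By Carathéodory's theorem, every point in the convex hull of the unit vectors $w_l/\|w_l\|$ is a convex combination of at most $n+2$ of them. Its squared norm is therefore at least $\frac1{n+2}-\frac2M=\frac2M$. Normalizing the point of least norm gives a unit vector whose inner product with each $w_l$ is at least $\frac2M\|w_l\|$.

Fix a $(1/M)$-net of the unit sphere of $V\times\mathbb R$ with at most $(3M)^{n+1}$ elements. Some element $e$ of the net satisfies

$$\langle e,\hat y_l-\hat y_i\rangle\ge\frac{r'}{160M}\qquad\text{for all }l>i .$$

Assign the round to $e$. The quantity $\langle e,\hat y\rangle$ increases by this amount between successive rounds assigned to $e$, and again from the last of them to $\hat y_m$.

By (3), the lifted points have diameter at most $3r+mMs$. So at most $160M^2(K+m\kappa)$ rounds are assigned to each $e$. Summing over the net proves Claim 2.

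*Adaptive rule.* Suppose the whole stage is stalled. By Claim 2, the number of cycles with no escaping round is at least

$$\frac{K^2}{4j}-AK-\frac{K^2}{16n}>\frac{K}{\kappa\nu}.$$

Take such a cycle, with first point $y$ and pivot directions $u_1,\dots,u_j$. By (b) at order $j-1$, each $u_i$ is farther than $a$ from the span of its predecessors. The volume they span thus exceeds $a^j$.

Their $j-1$ largest singular values have squares summing to at most $j$, and hence have product less than $2$. So the least singular value exceeds $a^j/2$. By flatness, the least singular value of $[Pu_1,\dots,Pu_j]$ is at least $a^j/2-\sqrt j\,\alpha\ge a^j/4$. These vectors therefore form a basis of $V$, and for some $i$,

$$|\langle u_i,P(y-z)\rangle|\ge\frac{a^j}{4\sqrt j}\cdot\frac r{200}\ge2\nu r .$$

All pivots of the cycle lie within $jr'/10\le\nu r$ of $y$, so the $i$-th pivot is useful. Every such cycle thus has a useful pivot, contradicting Claim 1.

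*Random rule.* Condition on the past of a round that starts at a stalled point $y$. Let $e$ be the unit vector along $P(y-z)$, and let $W=V\cap e^\perp$. By (b) at order $j-1$, with probability at least $3/4$ the complete inner sweep satisfies one of the following.

1. It leaves $B(y,r'/10)$. The round then escapes with conditional probability at least $1/2$.
2. It stays in $B(y,r'/10)$ and contains a point $\theta$ that is inactive or has $\operatorname{dist}(u(\theta),W)>a$. This point is the pivot with conditional probability at least $1/(2Q)$.

In the second case, if $\theta$ is stalled then $|\langle u(\theta),e\rangle|\ge a/2$. This gives $|\langle u(\theta),P(\theta-z)\rangle|\ge ar/400-r'/10\ge\nu r$. Therefore

$$2\Pr(\text{the round escapes})+2Q\Pr(\text{the pivot is useful or not stalled})\ge\tfrac34. \tag{6}$$

Take $J$ disjoint blocks, each of $\lfloor K^2/(4J)\rfloor\ge64QK/(\kappa\nu)$ consecutive rounds. Condition on the past of one block. Let $X$ count the rounds of the block that begin while all points so far are stalled.

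Whether a round is counted is decided before it starts, so we may sum (6) over the counted rounds. Claims 1 and 2 apply to all but the last of them. This gives

$$\tfrac34\,\mathbb EX\le2\Big(AK+\tfrac14\mathbb EX+1\Big)+2Q\Big(\frac K{\kappa\nu}+1\Big).$$

Hence $\mathbb EX\le32QK/(\kappa\nu)$. By Markov's inequality, the stage remains stalled through the block with conditional probability at most $1/2$. It remains stalled through all $J$ blocks with probability at most $2^{-J}$. ∎

### A.4 Proofs of Theorems 1 and 2

**One stage halves the distance to a sublevel set.** Consider $\mathrm{Stage}_n(r)$ with $r\le r_*$. Suppose it starts at a point $y$ with $\operatorname{dist}(y,S_\lambda)\le r$ for some $\lambda>0$, and that all its points are active. We show that it ends within $r/2$ of $S_\lambda$, outside the exceptional event of Lemma 3(a).

Take $V$ from Lemma 2 for the ball $B(y,\ell_nr)$. By the choice of $r_*$, every regular point of this ball has its direction within $\alpha_n$ of $V$. In particular, all points of the stage are flat.

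If the stage meets $S_\lambda$, let $z$ be its point of least value. By (3) and (4), the stage ends within $2\kappa r$ of $z$.

Otherwise, let $z$ be a point of $S_\lambda$ nearest to $y$. It is regular, and $y-z$ is parallel to $u(z)$. Hence $\|(I-P)(y-z)\|\le\alpha_nr$. Both $V$ and $z$ are determined by $y$, so Lemma 3(a) applies. Together with (4), it shows that the stage ends within $(1/100+\alpha_n+\kappa)r\le r/2$ of $z$.

**Global progress.** Assume that no exceptional event occurs, and let $\lambda_i=\delta_1e^{-iCr_*/2}$. We show that, as long as all iterates are active, the iterate after $i$ stages of radius $r_*$ is within $r_*$ of $S_{\lambda_i}$.

This holds for $i=0$. If it holds for $i$, the next stage ends within $r_*/2$ of some $z\in S_{\lambda_i}$. Along the flow $\dot z=-u(z)$ we have $\dot\delta\le-C\delta$. The flow therefore reaches $S_{\lambda_{i+1}}$ within distance $r_*/2$, which completes the induction.

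The final sweep thus starts within $r_*$ of $S_{\epsilon/4}$, and each of its stages halves the bound on this distance. If all iterates are active, the last one, $\theta$, is within $\rho=2^{-J}r_*$ of some $z\in S_{\epsilon/4}$.

Since $\delta(z-\rho u(z))\ge0$, we have $\rho\|\nabla f(z)\|\le\delta(z)+\beta\rho^2/2$. Using $\rho\le\min\{1/C,\ C\epsilon/(2\beta)\}$, we get

$$\delta(\theta)\le2\delta(z)+\beta\rho^2\le\epsilon .$$

This contradicts the assumption that $\theta$ is active.

So some iterate is inactive. The first such iterate lies within $(1+\ell_n)r_*\le1/L$ of $S_{\delta_1}$. Its ball of radius $3/L$ is then contained in $U$, so it must satisfy $\delta\le\epsilon$.

**Counting steps.** Under the adaptive rule, the $K_j$ and $Lr_*$ depend only on $k$. Each top-level stage has at most $c_kJ^k$ steps, and there are at most $c_k(L/C)\log(4\delta_1/\epsilon)+J+1$ such stages. This proves Theorem 1.

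Under the random rule, $K_j$, $Q_j$ and $1/(Lr_*)$ are at most $c_kJ^{c_k}$. The numbers of steps and of top-level stages are both at most $c_kJ^{c_k}(L/C)\log(4\delta_1/\epsilon)$. Each top-level stage has exceptional probability at most $2^{-J}$. When $J$ is a large enough multiple of $\Lambda$, the union bound is at most $p$. This proves Theorem 2. ∎

## B. Proof of the Lower Bound

Unused coordinates only add zero curvatures, so we take $d=n=k+1$. All constants depend only on $k$, and $\tau>0$ is small. The hard function has $n$ nested random valleys. Each valley is visible only from the floors of the preceding ones.

### B.1 Construction

Put

$$\tau_i=\tau^{3^{n-i}},\quad\zeta=\tau_1,\quad m=\lceil\log_2(4/\zeta)\rceil,\quad a_i=\zeta^{-2(n-i)},\quad w_n=1,\quad w_i=\zeta^2w_{i+1}^2 .$$

For $x\in\mathbb R^n$, write $y_i=x_i/w_i$ and $y_{\ge i}=(y_i,\dots,y_n)$. Let $\phi_i:\mathbb R^{n-i+1}\to[0,1]$ be smooth, equal to $1$ where $\|\cdot\|_\infty\le1/2$, and supported in $\{\|\cdot\|_\infty\le1\}$. Define

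$$\Psi_i=y_i+E_i(y_{\ge i}),\qquad E_i(v)=\frac cm\sum_{j=1}^m\ \sum_{\substack{q\in\mathbb Z^{n-i+1}\\ \|q\|_\infty\le2^j}}\omega_{i,j,q}\,2^{-j}\phi_i(2^jv-q).$$

The coefficients $\omega_{i,j,q}$ are independent and uniform on $[-1,1]$.

At each scale $j$, boundedly many bumps overlap at any point. So for a small enough constant $c$,

$$|E_i|\le\tfrac14,\qquad|DE_i[v]|\le\tfrac12\|v\|_\infty,\qquad|D^2E_i[v,v]|\le\zeta^{-1}\|v\|_\infty^2 .$$

Also $E_i=0$ where $\|y_{\ge i}\|_\infty>3/2$.

Let $\Gamma=64a_1/(\zeta w_1)$ and $\chi(s)=(1+\Gamma(|s|-1))_+^3$. This function is even, convex and $C^2$, and it vanishes on $[-1/2,1/2]$. It satisfies $\chi(1)=1$, and $\chi''\ge2\Gamma|\chi'|$ on $[-1,1]$.

Let $g(x)$ be the unique $\lambda>0$ with

$$\sum_{i=1}^n\chi(a_i\Psi_i/\lambda)=1, \tag{7}$$

and let $g=0$ at the common zero of the $\Psi_i$. Then $\max_ia_i|\Psi_i|\le g\le2\max_ia_i|\Psi_i|$. Finally, set

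$$f=(g-\tau/2)_+^3,\qquad\theta_1=(0,\dots,0,2).$$

### B.2 The Function Satisfies Assumption 1

We have $\inf f=0$, $g(\theta_1)=2$ and $\delta_1\le8$. With $L=1$, points of $U$ satisfy $\|x\|_\infty\le7$, and hence $g\le16a_1/w_1$.

Let $\Phi_i=w_i\Psi_i$, regarded as a function of $x$. The Jacobian $D\Phi$ is triangular. Its diagonal entries lie in $[1/2,3/2]$, and its other entries are at most $\zeta^2$ in absolute value. So $\sigma_{\min}(D\Phi)\ge1/4$.

For any vector $v$, we have $|v_i|\le2|D\Phi_i[v]|+(w_i/w_{i+1})\|v\|$. Terms involving $w_{i+1}$ are omitted when $i=n$. It follows that

$$|D^2\Phi_i[v,v]|\le\frac{w_i}{\zeta}\left(\frac{v_i^2}{w_i^2}+\frac{\|v\|^2}{w_{i+1}^2}\right)\le\frac{8}{\zeta w_i}D\Phi_i[v]^2+3\zeta\|v\|^2. \tag{8}$$

*Curvature.* Fix $x\in U$ with $f(x)>0$. Put $\lambda=g(x)$ and $b_i=a_i/(w_i\lambda)$. The sublevel set of $f$ through $x$ is $\{F\le1\}$, where $F=\sum_i\chi(b_i\Phi_i)$. So $f$ and $F$ have the same curvatures at $x$.

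Let $\varrho_i=b_i\chi'(b_i\Phi_i(x))$. Then $\|\nabla F\|\ge\|\varrho\|/4$. By (8) and the choice of $\Gamma$,

$$v^\top\nabla^2F\,v\ge\sum_i|\varrho_i|\left[\Big(2\Gamma b_i-\frac8{\zeta w_i}\Big)D\Phi_i[v]^2-3\zeta\|v\|^2\right]\ge-3\zeta\sqrt n\,\|\varrho\|\,\|v\|^2 .$$

All curvatures are therefore at least $-12\sqrt n\,\zeta\ge-1$. There are only $k$ of them, so $f$ is $(1,k)$-NS.

*Łojasiewicz inequality.* As a function of $\Phi$, $g$ is positively homogeneous of degree one and is at least $\|\Phi\|_\infty$. Euler's identity and the bound on $D\Phi$ give $\|\nabla g\|\ge1/(4\sqrt n)$. Hence

$$\|\nabla f\|\ge\frac{3f^{2/3}}{4\sqrt n}\ge\frac{\min\{f,8\}}{3\sqrt n}.$$

*Smoothness.* Write $s_i=a_i\Psi_i/g$. Convexity gives $\sum_is_i\chi'(s_i)\ge\sum_i\chi(s_i)=1$. Implicit differentiation of (7) then shows that $g$ is $C^2$ where it is positive.

All parameters are bounded by fixed powers of $1/\tau$. The same is thus true of the first two derivatives of $g$ on $U\cap\{g\ge\tau/2\}$. So $f$ is $C^2$, and $\|\nabla^2f\|\le\tau^{-c'}$ on $U$ for a constant $c'\ge1$.

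Now multiply $f$ by $\tau^{c'}$. This preserves the curvatures and the constant $C$, and it gives $\beta=1$ and $\delta_1\le1$. Choose $\tau$ so that $\epsilon=\tau^{c'+3}/8$. Then $\delta\le\epsilon$ is equivalent to $g\le\tau$, which implies $|\Psi_i|\le\tau_i$ for every $i$.

### B.3 What a Query Reveals

Say that a query *reaches level $i$* if $|\Psi_l|\le\tau_l$ for all $l<i$. Every query reaches level $1$, and a query with $\delta\le\epsilon$ reaches level $n+1$.

At each query, and for each level $i\le n$ that it reaches in turn, we reveal all coefficients $\omega_{i,j,q}$ whose bumps have the query in their support.

This determines the germ of $f$. To see this, let $l$ be the first level with $|\Psi_l|>\tau_l$, if there is one. Then $g>a_l\zeta$ near the query. For each $i>l$, one of two cases holds near the query:

- $\Psi_i=y_i$; or
- both $a_i|\Psi_i|$ and $a_i|y_i|$ are at most $2\zeta^2a_l<g/2$, so the $i$-th term of (7) vanishes for either choice.

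Thus replacing $\Psi_i$ by $y_i$ for all $i>l$ does not change $f$ near the query.

Fix the algorithm's random bits. Suppose it makes at most $T\le\log^n(1/\epsilon)$ queries, and put $B=8nmT/c$. For a query that reaches level $i$, consider its distance to the nearest earlier query that reached level $i$, measured in the sup norm of $y_{\ge i}$. Let $\Delta$ be the minimum of this distance and $1$.

We claim that, with probability at least $1/2$, every query and every level $i\le n$ that it reaches satisfy

$$\|y_{\ge i}\|_\infty\le1\ \text{ and }\ \Delta\ge\zeta\quad\Longrightarrow\quad|\Psi_i|>\Delta/B. \tag{9}$$

Indeed, choose $j\le m$ with $\Delta/4\le2^{-j}<\Delta/2$. Some bump of scale $j$ equals $1$ at the query. Its support contains no earlier query that reached level $i$, so its coefficient has not been revealed.

Conditionally on the past and on all other coefficients, $\Psi_i$ is therefore uniform on an interval of length at least $c\Delta/(2m)$. So (9) fails with probability at most $4m/(cB)$. A union bound over the $nT$ pairs of queries and levels proves the claim.

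### B.4 Counting Queries

Assume (9), and suppose that some query reaches level $n+1$. We build a tree of queries rooted at it. Note that $TB$ is polylogarithmic in $1/\tau$.

Consider a query that reaches level $i$, has $\|y_{\ge i}\|_\infty\le1$, and has $h:=\max\{|\Psi_i|,\tau_i\}\le\sqrt{\tau_i}$. By (9), $\Delta<Bh<1$. So an earlier query that reached level $i$ lies within distance $Bh$. Since $\Psi_i$ is $\frac32$-Lipschitz, that query's value of $h$ is at most $2Bh$.

Start from a *parent* query that reaches level $i+1$, so that $h=\tau_i$, and repeat this step. The chain goes backward in time, so it must arrive at a query with $h>\sqrt{\tau_i}$. It stays within $TB\sqrt{\tau_i}$ of the parent in the coordinates $y_{\ge i}$.

Along the chain, $h$ visits every interval $(\tau_i(2B)^b,\tau_i(2B)^{b+1}]$ with integer $b\ge0$ and $\tau_i(2B)^b\le\sqrt{\tau_i}$. Keep one query for each even $b$, and call these the parent's *children*. There are at least

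$$N=\frac{\log(1/\tau)}{4\log(2B)}$$

children. They reach level $i$, and their values of $|\Psi_i|$ differ pairwise by at least $2\tau_i$. They are thus $\tau_i$-separated in $y_{\ge i}$.

Apply this construction for $i=n,n-1,\dots,1$, starting from the root. Two points need checking.

- The condition $\|y_{\ge i}\|_\infty\le1$ holds along all chains. A parent has $|y_i|\le1/4+\tau_i$, and this coordinate changes by at most $nTB\sqrt\tau=o(1)$ among its descendants.
- Children of different parents are separated. For $i<n$, the parents are $\tau_{i+1}$-separated in $y_{\ge i+1}$ by induction, and $TB\sqrt{\tau_i}\le\tau_{i+1}/4$. So their children are at least $\tau_{i+1}/2\ge\tau_i$ apart.

The last generation therefore contains at least $N^n$ distinct queries, and so $T\ge N^n$. Since $\log(1/\tau)\in\Theta(\log(1/\epsilon))$ and $\log(2B)\in O(\log\log(1/\epsilon))$, this contradicts the query budget in Theorem 3 when $c_k$ is small.

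Hence the algorithm fails with probability at least $1/2$ over the coefficients, for every value of its random bits. Averaging gives a fixed function on which it fails with probability at least $1/2$. ∎

## C. Proofs for the Function Classes

**Proof of Proposition 1.**

(1) Apply Weyl's inequalities on $u^\perp$.

(2) All curvatures are nonnegative, and there are $d-1$ of them. On $S_{\delta_1}$, convexity gives $\delta\le R\|\nabla f\|$. For $\theta\notin S_{\delta_1}$, the segment from a minimizer to $\theta$ reaches the level $\delta_1$ within distance $R$. By convexity, the slope at $\theta$ is at least $\delta_1/R$.

(3) With $w=\nabla h(\Phi(\theta))$ held fixed,

$$\nabla f=\nabla\langle w,\Phi\rangle,\qquad\nabla^2f=D\Phi^\top\,\nabla^2h\,D\Phi+\nabla^2\langle w,\Phi\rangle .$$

The last term has norm at most $L\|\nabla f\|$. The first term is positive semidefinite. Its rank on $u^\perp$ is at most $n-1$, because $D\Phi$ maps $u^\perp$ into $w^\perp$. Now apply (1).

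(4) The hypothesis of (3) holds on $U$ with constant $G/\sigma$. Also $\|\nabla f\|\ge\sigma\|\nabla h\|$. Apply (2) to $h$, and use $\inf f\ge\inf h$. ∎

**Proof of Proposition 2.** A linear combination of the $V_i$ is the value function of the same combination of rewards. Definition 1 is unaffected by adding a constant to the reward or rescaling it. The bound quoted in Section 5 therefore holds for all real rewards, and Proposition 1(3) gives the first claim.

For the second claim, let $\tilde V$ be the value function of the linearized reward at $\theta$. Then $\nabla f(\theta)=-\nabla\tilde V(\theta)$, and convexity of $h$ gives $\delta(\theta)\le\sup\tilde V-\tilde V(\theta)$. Mei et al. (2020, Lemma 8) prove that

$$\|\nabla\tilde V(\theta)\|\ge\frac{\min_s\pi_\theta(a_\theta^*(s)\mid s)}{\sqrt S\,\|d_\mu^{\pi^*}/d_\mu^{\pi_\theta}\|_\infty}\,\big(\sup\tilde V-\tilde V(\theta)\big),$$

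where $\pi^*$ is the policy that plays $a^*_\theta$. Since $d_\mu^{\pi_\theta}\ge(1-\gamma)\mu$, the claim follows. ∎
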